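\documentclass[peerreview]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ls}{\log\tfrac{1}{s}}
\newcommand{\Ccov}{C_{\text{cov-EA}}}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Entanglement-Assisted Covert Capacity and Its Entanglement Cost for Non-Redundant Finite-Dimensional Quantum Channels}
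\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the entanglement-assisted covert capacity, on the $\sqrt n\log n$ scale, of every finite-dimensional quantum channel whose innocent input is pure and non-redundant, meaning that other inputs cannot imitate it at the warden to first order. Covertness is measured by relative entropy, and the error probability tends to zero. For every budget of shared entanglement, the capacity is the value of a single-letter convex program. The formula identifies which of these channels gain a logarithmic factor from entanglement. For the qubit depolarizing model, Zlotnick, Bash, and Pereg gave a lower bound. We show that the capacity is $3/2$ times their expression if the covertness level may decay freely with $n$, and $3/4$ times their expression if the level is fixed. At a fixed level, entanglement entropy of order $\sqrt n\log n$ is necessary and sufficient for a positive rate in that model, and we find the exact constant.
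\end{abstract}

\section{Introduction}
In covert communication, Alice sends a message to Bob while a warden, Willie, tries to decide whether she is transmitting at all. For most classical channels, the number of bits that she can hide in $n$ channel uses grows as $\sqrt n$ \cite{BGT,Bloch,WWZ}. This square root law also governs classical-quantum channels \cite{Bullock,WangCQ} and covert entanglement generation \cite{KBP}. It can fail when the innocent input is redundant, that is, when Alice can reproduce Willie's idle observation with other inputs \cite{WWZ,ZWA}.

Shared entanglement can change the scale. Gagatsos et al.~\cite{GBB} found that it supports order $\sqrt n\log n$ covert bits over a bosonic channel. Later work obtained this gain with fewer squeezed pairs \cite{WSB} and extended it to bosonic multiple-access channels \cite{SB}.

The closest work to ours is that of Zlotnick, Bash, and Pereg \cite{ZBP}, who established the gain in finite dimension. They considered a qubit depolarizing channel with parameter $q$, gave Willie one qubit of its environment, and used weakly entangled states to achieve the rate
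\begin{align}
\frac{4\sqrt2}{3}\,\frac{(1-q)^2}{(2-q)\sqrt{\eta(\omega_1\|\omega_0)}}\,,
\label{eq:ZBP}
\end{align}
where $\eta$ measures Willie's sensitivity to the signal. Their code holds $n$ entangled pairs for each possible message, and they gave no converse. They asked which channels exhibit the gain, what happens for other wardens, and whether less entanglement suffices.

We address these questions by computing the capacity of every finite-dimensional channel with a pure, non-redundant innocent input, at every entanglement rate $R$:
\begin{align*}
\Ccov(\cN,R)=\max\big\{\Tr(JX)+\Tr(KY):\ 0\le Y\le X,\ \Tr Y\le R,\ \bar\eta(X)\le\tfrac12\big\}.
\end{align*}
The matrices $J$ and $K$ are explicit functions of Bob's channel, and $\bar\eta$ is a quadratic form determined by Willie's channel. The formula involves one channel use, although Alice may entangle her inputs across the whole block. By contrast, without covertness, Shor's formula for limited entanglement \cite{Shor} must in general be regularized \cite{ZZS}. The main new tool is a comparison lemma for weak signals. If no input takes the output outside its idle support, then the leading term of the information that the output holds about \emph{any} reference system depends on the channel only through $K$.

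For the depolarizing model, the result depends on which of the two rate conventions in \cite{ZBP} is used. If the covertness level may decay freely, as it does in their proof, then the optimal coefficient in \eqref{eq:ZBP} is $2\sqrt2$ instead of $4\sqrt2/3$. If the level is fixed, then the optimal coefficient is $\sqrt2$, and \eqref{eq:ZBP} is not achievable.

Section~\ref{sec:def} sets up the model and Section~\ref{sec:results} states the results. Section~\ref{sec:proof} proves the main theorem from lemmas that are established in the appendices. Section~\ref{sec:energy} relates the formula to low-energy communication, and Section~\ref{sec:summary} discusses what remains open.

\section{Definitions and Channel Model}
\label{sec:def}
\subsection{Notation}
All systems are finite-dimensional, and logarithms are natural. We write $H$ for the von Neumann entropy, $h$ for the binary entropy, and $D$ for the relative entropy. Standard facts about these quantities can be found in \cite{Wilde}. For a channel $\cC$ with complementary channel $\cC^c$, let
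\begin{align*}
I(\rho,\cC)=H(\rho)+H(\cC(\rho))-H(\cC^c(\rho)).
\end{align*}
This is the mutual information between the output and a system that purifies the input $\rho$. We say that $\cC$ is \emph{degraded} from $\cG$ if $\cC=\mathcal M\circ\cG$ for some channel $\mathcal M$. The letter $c$ denotes positive constants that do not depend on $n$ and may change between occurrences. For a fixed invertible state $\zeta$, the Fannes--Audenaert inequality gives
\begin{align}
|D(\rho\|\zeta^{\otimes n})-D(\rho'\|\zeta^{\otimes n})|\le cn\epsilon+h(\epsilon),\qquad \epsilon=\tfrac12\|\rho-\rho'\|_1 .
\label{eq:continuity}
\end{align}

\subsection{Channel Model}
Let $\cN_{A\to BW}$ be a memoryless channel with marginal channels $\cB$ to Bob and $\cW$ to Willie. The innocent input is $P_0=\kb00$, and $\omega_0=\cW(P_0)$.

Let $\Pi_W$ project onto the support of $\omega_0$. If Willie's state has finite relative entropy with respect to $\omega_0^{\otimes n}$, then each channel input is supported on the kernel of $\cW^\dagger(\one-\Pi_W)$. \emph{Throughout, we restrict $\cH_A$ to this kernel.} This loses no covert codes, and it lets us treat $\omega_0$ as invertible. After the restriction, put $d=\dim\cH_A$ and $P_+=\one-P_0$, and let $\cH_+$ be the range of $P_+$. Operators on $\cH_+$ are extended by zero.

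\subsubsection{Willie's channel}
Let $w_i$ be the eigenvalues of $\omega_0$. For a traceless Hermitian matrix $\Theta$, written in the eigenbasis of $\omega_0$, define the positive definite quadratic form
\begin{align*}
\eta(\Theta)=\sum_{i,j}\frac{\log w_i-\log w_j}{w_i-w_j}\,|\Theta_{ij}|^2,
\end{align*}
where the ratio is $1/w_i$ if $w_i=w_j$. The quantity $\eta(\omega_1\|\omega_0)$ in \eqref{eq:ZBP} is $\eta(\omega_1-\omega_0)$, with $\omega_1=\cW(\kb11)$. By Taylor's theorem (see also \cite[Lemma~5]{TB}),
\begin{align}
D(\omega_0+\Theta\|\omega_0)=\tfrac12\eta(\Theta)+O(\|\Theta\|^3).
\label{eq:taylor}
\end{align}
For a Hermitian operator $X$ on $\cH_+$ and a vector $v\in\cH_+$, let
\begin{align*}
\Delta(X,v)=X-(\Tr X)P_0+\kb v0+\kb 0v,\qquad
\bar\eta(X)=\min_v\eta\big(\cW(\Delta(X,v))\big).
\end{align*}
The minimum is a squared distance to a subspace, so $\bar\eta$ is a positive semidefinite quadratic form. Every state $\rho$ equals $P_0+\Delta(X,v)$ with $X=P_+\rho P_+$ and some $v$. Conversely, given $X\ge0$ and any $v$, let $\phi_s$ be the pure state along $\ket0+s\ket v$. For small $s>0$, we obtain the state
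\begin{align}
\rho_s(X,v)\equiv(1-s\Tr X)\phi_s+sX=P_0+s\Delta(X,v)+O(s^2).
\label{eq:curve}
\end{align}

\begin{definition}
The channel $\cN$ is \emph{non-redundant} if $\bar\eta(X)>0$ for every nonzero $X\ge0$ on $\cH_+$. Otherwise, it is \emph{redundant}.
\end{definition}

For a classical-quantum channel, this is the usual requirement that $\omega_0$ is not a mixture of the other outputs. A related condition is used for covert sensing in \cite{TB}. By compactness, non-redundancy implies that $\bar\eta(X)\ge c(\Tr X)^2$ for all $X\ge0$.

\subsubsection{Bob's channel}
Let $\cC$ be any channel on $A$, with dilation $V:\cH_A\to\cH_C\otimes\cH_E$. Let $\Pi_C$ and $\Pi_E$ project onto the supports of the two marginals of $V\ket0$. Define
\begin{align}
J_\cC=V^\dagger(\one-\Pi_C)V,\qquad K_\cC=V^\dagger\Pi_EV-P_0 .
\label{eq:JK}
\end{align}
Both operators lie between $0$ and $P_+$. We call $\cC$ \emph{regular} if $J_\cC=0$, i.e., if all outputs are supported within the support of $\cC(P_0)$. We abbreviate $J=J_\cB$ and $K=K_\cB$.

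Write the vector $V\ket u$ as a matrix $V_u$, so that $\cC(\kb u{u'})=V_uV_{u'}^\dagger$. Then $\Pi_E$ acts as right multiplication by $V_0^\dagger(V_0V_0^\dagger)^{-1}V_0$, with the inverse taken on the support. Hence,
\begin{align}
\bra uK_\cC\ket u=\Tr\big[\cC(\kb u0)\,\cC(P_0)^{-1}\,\cC(\kb 0u)\big],\qquad u\in\cH_+ .
\label{eq:K}
\end{align}
In particular, $K_\cC$ does not depend on the dilation.

\subsubsection{The depolarizing model}
This is Scenario~3 of \cite{ZBP}. For $0<q<1$, the isometry
\begin{align}
\sqrt{1-\tfrac{3q}4}\,\one\otimes\ket{00}+\sqrt{\tfrac q4}\,\big(\sigma_x\otimes\ket{01}+\sigma_y\otimes\ket{11}+\sigma_z\otimes\ket{10}\big)
\label{eq:depol}
\end{align}
maps $A$ to $BE_1E_2$, and Willie holds $E_1$. Bob's channel is $\cB(\rho)=(1-q)\rho+q\one/2$.

\subsection{Entanglement-Assisted Code}
An $(M,n)$ code consists of a shared pure state $\Psi_{T_AT_B}$, an encoding channel from $T_A$ to $A^n$ for each of $M$ equiprobable messages, and a decoding measurement on $B^nT_B$. No separate secret key is provided. The entanglement consumed by the code is $H(T_B)_\Psi$.

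\subsection{Reliability and Covertness}
Let $\varepsilon_n$ be the average error probability. Let $D_n=D(\overline\rho_{W^n}\|\omega_0^{\otimes n})$, where $\overline\rho_{W^n}$ is Willie's state averaged over the messages. Given positive covertness levels $\delta_n=o(n)$, a sequence of codes is \emph{reliable} if $\varepsilon_n\to0$, and \emph{covert} if $D_n\le\delta_n$ for all large $n$.

\subsection{Capacity}
We measure both information and entanglement in units of
\begin{align*}
\ell_n=\sqrt{n\delta_n}\,\log(n/\delta_n).
\end{align*}

\begin{definition}
\label{def:capacity}
For $R\in[0,\infty]$, the pair $(L,R)$ is achievable if some reliable and covert sequence of codes satisfies $\liminf_n\log M/\ell_n\ge L$ and $\limsup_nH(T_B)/\ell_n\le R$. The capacity $\Ccov(\cN,R)$ is the supremum of such $L$.
\end{definition}

A diagonal argument shows that the achievable pairs form a closed set. For a constant level $\delta$, we have $\ell_n\sim\sqrt{\delta n}\log n$, so $R=\infty$ corresponds to \cite[Definitions~2 and~3]{ZBP}. The remark between those two definitions gives another convention, which we must keep separate.

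\begin{definition}
\label{def:free}
The \emph{free-level capacity} $\Ccov^*(\cN)$ is the supremum of $\liminf_n\log M/(\sqrt{nD_n}\log n)$ over reliable sequences with $M\ge2$ and $D_n\to0$, with unlimited entanglement. It is zero if there is no such sequence.
\end{definition}

\section{Results}
\label{sec:results}
We start with unlimited entanglement and an arbitrary channel. The first part of the following theorem is a short consequence of standard coding arguments. The second part explains why we then assume non-redundancy. Let
\begin{align*}
F(t)=\max\{I(\rho,\cB):\ D(\cW(\rho)\|\omega_0)\le t\}.
\end{align*}

\begin{theorem}
\label{thm:general}
Let the covertness level be a constant $\delta>0$.
\begin{enumerate}
\item[(a)] For every finite-dimensional channel,
$\displaystyle\Ccov(\cN,\infty)=\liminf_{t\to0}\frac{F(t)}{\sqrt t\,\log(1/t)}$.
\item[(b)] Suppose that $\cN$ is redundant, and that $\cB$ is not constant on the states of any two-dimensional subspace containing $\ket0$. Then $\Ccov(\cN,\infty)=\infty$.
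\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:general}. Our main result treats all non-redundant channels and all entanglement rates.

\begin{theorem}
\label{thm:main}
Let $\cN$ be a non-redundant finite-dimensional channel, and suppose that $n^{\nu-1}\le\delta_n=o(n)$ for some $\nu>0$. For every $R\in[0,\infty]$,
\begin{align}
\Ccov(\cN,R)=\max\big\{\Tr(JX)+\Tr(KY):\ 0\le Y\le X,\ \Tr Y\le R,\ \bar\eta(X)\le\tfrac12\big\},
\label{eq:main}
\end{align}
where $X$ and $Y$ are operators on $\cH_+$. The same formula holds if entanglement is measured by the logarithm of the Schmidt rank. Furthermore,
\begin{align}
\Ccov^*(\cN)=2\,\Ccov(\cN,\infty)=2\max\big\{\Tr[(J+K)X]:\ X\ge0,\ \bar\eta(X)\le\tfrac12\big\}.
\label{eq:free}
\end{align}
\end{theorem}

The theorem is proved in Section~\ref{sec:proof}. If $J\ne0$, then the capacity is positive already at $R=0$, as expected from the classical-quantum case \cite{Bullock}. If $J=0$, then the logarithmic factor must come from entanglement, and we can say exactly when it does.

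\begin{corollary}
\label{cor:criterion}
Let $\cN$ be non-redundant, let $\cB$ be regular, and let the covertness level be constant. If $\cB(\kb u0)\ne0$ for some $u\in\cH_+$, then $\Ccov(\cN,R)>0$ if and only if $R>0$. Otherwise, all reliable and covert codes satisfy $\log M=O(\sqrt n)$, regardless of their entanglement.
\end{corollary}
\begin{proof}
By \eqref{eq:K}, the condition says that $K\ne0$, so the first claim follows from \eqref{eq:main}. If $J=K=0$, then the second claim follows from \eqref{eq:unlimited} below.
\end{proof}

Thus, the support condition at Willie does not by itself guarantee the logarithmic gain, which answers a question in \cite[Sec.~VI]{ZBP}. Bob's channel must also preserve some coherence between $\ket0$ and another input.

\begin{corollary}
\label{cor:depol}
In the depolarizing model, with $\delta_n$ as in Theorem~\ref{thm:main},
\begin{align}
\Ccov(\cN,R)&=\frac{2(1-q)^2}{2-q}\,\min\left\{R,\ \frac1{\sqrt{2\eta(\omega_1\|\omega_0)}}\right\},
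\label{eq:depolR}\\
\Ccov^*(\cN)&=2\sqrt2\,\frac{(1-q)^2}{(2-q)\sqrt{\eta(\omega_1\|\omega_0)}}\,.
\label{eq:depolfree}
\end{align}
\end{corollary}
\begin{proof}
By \eqref{eq:depol}, the matrix $\cW(\rho)$ has diagonal $(1-\frac q2,\frac q2)$ and off-diagonal entry $g\Tr(\sigma_z\rho)$, where $g=\sqrt{(1-\frac{3q}4)\frac q4}-\frac{iq}4$. Since $|g|^2=q(2-q)/8$, we have $\det\omega_0=q(2-q)/8>0$ and $\omega_1\ne\omega_0$. Moreover, $\cW(\kb10)=0$. Hence, $\bar\eta(x\kb11)=x^2\eta(\omega_1\|\omega_0)$, and the channel is non-redundant. Bob's idle output is invertible, so $J=0$, and \eqref{eq:K} gives $\bra1K\ket1=(1-q)^2/(1-\frac q2)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Definitions~\ref{def:capacity} (at a constant level) and~\ref{def:free} are treated as interchangeable in \cite{ZBP}, but by \eqref{eq:free} they differ by a factor of two. The construction in \cite{ZBP} has $D_n$ close to $n^{-1/3}$. Then $\log(n/D_n)$ is close to $\frac43\log n$, which accounts for the factor $\frac43$ in \eqref{eq:ZBP}. Therefore, \eqref{eq:ZBP} should be read as a bound on $\Ccov^*$, and \eqref{eq:depolfree} improves it by a factor of $3/2$ for every $q$.
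\end{remark}

\begin{remark}
With unlimited entanglement and a constant level, the two theorems cover the qubit depolarizing channel against \emph{every} warden. If $\mathrm{supp}(\omega_1)\not\subseteq\mathrm{supp}(\omega_0)$, then $d=1$ and the capacity is zero. Otherwise, the capacity is \eqref{eq:depolR} at $R=\infty$, with $\bar\eta(\kb11)$ in place of $\eta(\omega_1\|\omega_0)$. It is infinite when $\bar\eta(\kb11)=0$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
\subsection{Proof Idea}
Set
\begin{align}
s=2\sqrt{\delta_n/n},\qquad\text{so that}\qquad ns\ls=(1+o(1))\,\ell_n .
\label{eq:s}
\end{align}
Covertness forces the average input to have weight $O(s)$ on $\cH_+$. Terms of order $ns$ are negligible, so only the coefficients of $s\ls$ matter.

For achievability, we use the weakly entangled states of \cite{ZBP} within a trade-off code in the manner of Shor \cite{Shor}. The signal is $sX$, and only the part $sY$ is entangled with Bob.

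For the converse, we first remove the contribution of $J$ by making Bob's channel regular. We then compare it, one use at a time, with a better regular channel $\cZ$ that has $K_\cZ=P_+$. Finally, we show that even $\cZ$ conveys at most one nat for each nat of entanglement, up to $O(ns)$.

\subsection{Weak Signals}
The first lemma produces the matrices $J$ and $K$. Every state with $\bra0\rho\ket0>0$ has a decomposition
\begin{align}
\rho=(1-\Tr\tau)\phi+\tau,\qquad \phi\text{ pure},\quad 0\le\tau\le P_+\rho P_+ .
\label{eq:schur}
\end{align}
Indeed, one can take the Schur complement $\tau=\rho-\rho P_0\rho/\bra0\rho\ket0$.

\begin{lemma}
\label{lem:expansion}
Fix a channel $\cC$ and $b>0$. As $s\to0$, uniformly over states \eqref{eq:schur} with $\Tr(P_+\rho)\le bs$,
\begin{align}
H(\cC(\rho))&=H(\cC(\phi))+\Tr(J_\cC\tau)\ls+O(s),
\label{eq:Hexp}\\
I(\rho,\cC)&=\Tr[(J_\cC+K_\cC)\tau]\ls+O(s).
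\label{eq:Iexp}
\end{align}
\end{lemma}

The next three lemmas compare channels. The output of a channel is denoted by the corresponding capital letter.

\begin{lemma}
\label{lem:gap}
Let $\cC$ be degraded from $\cG$. For every state $\rho_{QA^n}$, with $\bar\rho=\frac1n\sum_j\rho_{A_j}$,
\begin{align*}
0\le I(Q;G^n)-I(Q;C^n)\le n\,[I(\bar\rho,\cG)-I(\bar\rho,\cC)].
\end{align*}
\end{lemma}

\begin{lemma}
\label{lem:padding}
(a) For every channel $\cG$, there is a regular channel $\cC$, degraded from $\cG$, with $K_\cC=K_\cG$.
(b) Every regular channel is degraded from a channel $\cZ$ for which $\cZ(P_0)$ and $\cZ^c(P_0)$ are both invertible. In particular, $\cZ$ is regular and $K_\cZ=P_+$.
\end{lemma}

\begin{lemma}[Comparison]
\label{lem:compare}
Fix $b>0$ and regular channels $\cC$ and $\cZ$ with $K_\cZ=P_+$. Fix $\lambda\ge0$ and an operator $\Gamma\ge0$ on $\cH_+$ such that $K_\cC\le\lambda P_++\Gamma$. As $s\to0$,
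\begin{align*}
I(Q;C)\le\lambda I(Q;Z)+\Tr(\Gamma\rho_A)\ls+o\big(s\ls\big),
\end{align*}
uniformly over all systems $Q$ and all states $\rho_{QA}$ with $\Tr(P_+\rho_A)\le bs$.
\end{lemma}

The last lemma controls inputs that are entangled across channel uses. Let $\mathsf N=\sum_j(P_+)_{A_j}$ count the non-innocent positions.

\begin{lemma}
\label{lem:divergence}
Suppose that $\zeta=\cC(P_0)$ is invertible. There is a constant $c$, depending only on $\cC$, such that $D(\cC^{\otimes n}(\rho)\|\zeta^{\otimes n})\le c\Tr(\mathsf N\rho)$ for all $n$ and all states $\rho$ on $A^n$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:expansion}--\ref{app:divergence}.

\subsection{Trade-Off Coding}
Let $\rho_0$ and $\rho_1$ be input states, and let $0\le p<1$. Let $\ket\psi_{A'A}$ purify $\rho_0$, with $\dim\cH_{A'}=d$. Define
\begin{align*}
\beta_{SA'B}=(1-p)\kb00_S\otimes(\mathrm{id}\otimes\cB)(\psi)+p\kb11_S\otimes\psi_{A'}\otimes\cB(\rho_1),
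\end{align*}
and let $\mu$ be the least nonzero eigenvalue of $\beta'=\beta_S\otimes\beta_{A'}\otimes\beta_B$. Decompose $A'^n$ into type subspaces in the Schmidt basis of $\psi$. Let $\Pi$ project onto the types whose probability under $\psi^{\otimes n}$ is at least $g_n=(n+1)^{-d-6}$. There are at most $(n+1)^d$ types, so
\begin{align}
\Tr(\Pi\psi^{\otimes n})\ge1-n^{-6}.
\label{eq:types}
\end{align}

\begin{lemma}
\label{lem:code}
For all $M$, $n$, and $0<\theta\le\frac12$, there is a random $(M,n)$ code with shared state $\psi^{\otimes n}$ and the following properties. The reduced channel input for message $m$ is $\bigotimes_j\rho_{x_j(m)}$, where the $x_j(m)$ are independent Bernoulli$(p)$ variables. Moreover,
\begin{align}
\mathbb E\,\varepsilon_n\le4n^{-3}+4\exp\big\{\theta\log(M/g_n)-n\theta I(SA';B)_\beta+n\theta^2\mathsf V\big\},
\label{eq:error}
\end{align}
where $\mathsf V$ is bounded by a constant depending only on the dimensions, and also satisfies
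\begin{align}
\mathsf V\le\big(2+\log\tfrac1\mu\big)^2\big(1-(1-p)^{3/2}\Tr\rho_0^2\big).
\label{eq:variance}
\end{align}
\end{lemma}

The proof, in Appendix~\ref{app:code}, adapts the random unitary encoding on type subspaces from \cite{HDW,DTW}.

\subsection{Achievability}
Take a feasible pair $(X,Y)$ in \eqref{eq:main} with value $L_0>0$. Replacing it by $((1-\gamma)X+2\gamma^2P_+,\,(1-\gamma)Y+\gamma^2P_+)$ for small $\gamma>0$, we may assume that $Y$ and $X-Y$ are positive definite on $\cH_+$ and that $\bar\eta(X)<\frac12$. As the achievable set is closed, it suffices to achieve $(L,(1+\gamma)y)$ for all $0<L<L_0$ and $\gamma>0$, where $y=\Tr Y$.

Let $v$ attain the minimum in $\bar\eta(X)$. Apply Lemma~\ref{lem:code} with
\begin{align*}
\rho_0=\rho_s(Y,v),\qquad\rho_1=\frac{X-Y}{\Tr(X-Y)},\qquad p=s\Tr(X-Y),\qquad M=\lceil e^{L\ell_n}\rceil .
\end{align*}
By \eqref{eq:curve}, the average input $\bar\rho=(1-p)\rho_0+p\rho_1$ equals $P_0+s\Delta(X,v)+O(s^2)$. The assumptions on $\delta_n$ give $\log n=o(ns)$ and $ns=o(\ell_n)$.

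\subsubsection{Reliability}
The states $\rho_0$ and $\bar\rho$ have decompositions \eqref{eq:schur} with the same pure state $\phi_s$, and with $\tau=sY$ and $\tau=sX+O(s^2)$, respectively. We have $H(\cB(\phi_s))=H(\cB^c(\phi_s))$, while $J_{\mathrm{id}}=P_+$ and $J_{\cB^c}=P_+-K$. Thus, \eqref{eq:Hexp} yields
\begin{align*}
I(SA';B)_\beta&=H(\cB(\bar\rho))+(1-p)\big[H(\rho_0)-H(\cB^c(\rho_0))\big]-pH(\cB(\rho_1))\\
&=L_0\,s\ls+O(s).
\end{align*}
For small $s$, we have $\rho_0\ge s(\phi_s+Y)\ge cs\one$, and hence $\beta_B\ge cs\,\cB(\one)$. It follows that $\mu\ge cs^3$, so $\mathsf V\le cs\log^2\frac1s$ by \eqref{eq:variance}. With $\theta=\kappa/\ls$, the exponent in \eqref{eq:error} is at most
\begin{align*}
ns\,[-\kappa(L_0-L)+c\kappa^2+o(1)].
\end{align*}
For a small constant $\kappa>0$, we conclude that $\mathbb E\,\varepsilon_n\to0$.

\subsubsection{Covertness}
Let $\bar\omega=\cW(\bar\rho)$, whose inverse is bounded for small $s$. The Cauchy--Schwarz inequality gives $\|\Theta\|_1^2\le\Tr(\Theta^2\omega^{-1})$ for every Hermitian $\Theta$ and invertible state $\omega$. As the codewords are independent,
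\begin{align*}
\mathbb E\,\|\overline\rho_{W^n}-\bar\omega^{\otimes n}\|_1^2
\le\frac1M\Big(1+\mathbb E_x\Tr\big[(\cW(\rho_x)-\bar\omega)^2\bar\omega^{-1}\big]\Big)^n\le\frac{e^{cns}}M,
\end{align*}
where $x$ is Bernoulli$(p)$. The last step uses $\rho_0-\bar\rho=O(s)$ and $p=O(s)$. The right-hand side decays faster than any power of $n$. By Markov's inequality, there are deterministic codebooks with $\varepsilon_n\to0$ and $\|\overline\rho_{W^n}-\bar\omega^{\otimes n}\|_1\le n^{-3}$.

Now replace the shared state by the normalized vector $\Psi\propto\Pi\ket\psi^{\otimes n}$. By \eqref{eq:types}, every output changes by at most $2n^{-3}$ in trace norm, so reliability is preserved. By \eqref{eq:continuity} and \eqref{eq:taylor},
\begin{align*}
D_n=nD(\bar\omega\|\omega_0)+O(n^{-2})=\big(2\bar\eta(X)+o(1)\big)\delta_n,
\end{align*}
which is less than $\delta_n$ for large $n$.

\subsubsection{Entanglement}
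The largest eigenvalue of $\rho_0$ is at least $1-sy$. Under $\psi^{\otimes n}$, the number of Schmidt letters different from the most likely one is therefore binomial with mean at most $nsy$. By the Chernoff bound, it exceeds $k=(1+\gamma)nsy$ with probability at most $e^{-cns}<g_n$. Hence, each type retained by $\Pi$ has at most $k$ such letters. The logarithm of the Schmidt rank of $\Psi$ is then at most
\begin{align*}
\log\sum_{i\le k}\binom ni d^{\,i}\le k\log\frac{edn}k=(1+\gamma+o(1))\,y\,\ell_n .
\end{align*}
This also bounds $H(T_B)$, and achievability follows.

\subsection{Converse}
In this part, $\delta_n=o(n)$ may be any positive sequence. Consider reliable and covert codes, and abbreviate $T=T_B$. For each message, decompose the encoded state on $A^nT$ into pure states, as in \cite{Shor}. Let the classical register $U$ record the message and the index of the pure state. Then $H(T|U)\le H(T)$. The message is independent of $T$, so Fano's inequality and data processing give
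\begin{align}
(1-\varepsilon_n)\log M-h(\varepsilon_n)\le I(UT;B^n).
\label{eq:fano}
\end{align}

\subsubsection{The average input}
Let $\bar\rho$ be the input averaged over messages and positions. Subadditivity and concavity of entropy imply
\begin{align}
nD(\cW(\bar\rho)\|\omega_0)\le D_n\le\delta_n .
\label{eq:single}
\end{align}
By Pinsker's inequality, $\cW(\bar\rho)-\omega_0=O(s)$. Put $X_n=P_+\bar\rho P_+/s$. Then \eqref{eq:taylor} and \eqref{eq:s} give $\bar\eta(X_n)\le\frac12+O(s)$. By non-redundancy, the sequence $X_n$ is bounded, so $\Tr(P_+\bar\rho)=O(s)$. Every limit point $X$ satisfies $X\ge0$ and $\bar\eta(X)\le\frac12$.

Apply Lemma~\ref{lem:gap} to $\cB$ and the channel that discards its input. Together with \eqref{eq:fano} and \eqref{eq:Iexp}, it yields
\begin{align}
(1-\varepsilon_n)\log M-h(\varepsilon_n)\le nI(\bar\rho,\cB)\le\Tr[(J+K)X_n]\,ns\ls+O(ns).
\label{eq:unlimited}
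\end{align}
This proves the converse for $R=\infty$.

For $R<\infty$, let the codes achieve $(L,R)$, and pass to a subsequence on which $X_n\to X$. Fix $\lambda\ge0$ and $\Gamma\ge0$ on $\cH_+$ with $K\le\lambda P_++\Gamma$.

\subsubsection{Reduction to a regular channel}
Let $\cC$ be obtained from $\cB$ by Lemma~\ref{lem:padding}(a). By Lemmas~\ref{lem:expansion} and~\ref{lem:gap},
\begin{align}
I(UT;B^n)\le I(UT;C^n)+\Tr(JX)\,\ell_n+o(\ell_n).
\label{eq:step1}
\end{align}

\subsubsection{Comparison}
Let $\cZ$ be obtained from $\cC$ by Lemma~\ref{lem:padding}(b). Define a state $\rho_{QA}$ as follows. Choose $j$ uniformly from $\{1,\ldots,n\}$, apply $\cZ$ to the first $j-1$ inputs, and set $A=A_j$ and $Q=(j,U,T,Z^{j-1})$. Its marginal on $A$ is $\bar\rho$. Since $\cC$ is degraded from $\cZ$,
\begin{align}
I(UT;C^n)&=H(C^n)-\sum_jH(C_j|UTC^{j-1})\nonumber\\
&\le nH(\cC(\bar\rho))-\sum_jH(C_j|UTZ^{j-1})=nI(Q;C)\nonumber\\
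&\le\lambda nI(Q;Z)+\Tr(\Gamma X)\,\ell_n+o(\ell_n).
\label{eq:step2}
\end{align}
The last line is Lemma~\ref{lem:compare}. Its uniformity is needed because $Q$ grows with $n$.

\subsubsection{Information through $\cZ$}
Let $V:\cH_A\to\cH_Z\otimes\cH_E$ be the dilation of $\cZ$ for which the marginals $\zeta_Z$ and $\zeta_E$ of $V\ket0$ are invertible. Given $U$, the state of $TZ^nE^n$ is pure. By the chain rule,
\begin{align*}
nI(Q;Z)=nH(\cZ(\bar\rho))-H(Z^n|UT)=H(T|U)+nH(\cZ(\bar\rho))-H(E^n|U).
\end{align*}
We bound the second term by nonnegativity of relative entropy. We bound the third by applying Lemma~\ref{lem:divergence} to $\cZ^c$ for each value of $U$. This gives
\begin{align*}
H(\cZ(\bar\rho))&\le-\Tr[\cZ(\bar\rho)\log\zeta_Z],\\
H(E^n|U)&\ge-n\Tr[\cZ^c(\bar\rho)\log\zeta_E]-cn\Tr(P_+\bar\rho).
\end{align*}
Let $\Xi=V^\dagger(\log\zeta_E-\log\zeta_Z)V$. The Schmidt decomposition of $V\ket0$ shows that $\Xi\ket0=0$. As $\Xi$ is Hermitian, we have $\Xi\le\|\Xi\|P_+$. Therefore,
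\begin{align}
nI(Q;Z)\le H(T)+n\Tr(\Xi\bar\rho)+cn\Tr(P_+\bar\rho)\le H(T)+O(ns).
\label{eq:step3}
\end{align}

\subsubsection{Duality}
Combining \eqref{eq:fano} with \eqref{eq:step1}--\eqref{eq:step3} and dividing by $\ell_n$, we obtain
\begin{align*}
L\le\Tr(JX)+\lambda R+\Tr(\Gamma X).
\end{align*}
The limit $X$ does not depend on $(\lambda,\Gamma)$, so we may take the infimum over this pair. That semidefinite program is strictly feasible, and strong duality gives
\begin{align*}
\inf_{\substack{\lambda\ge0,\ \Gamma\ge0\\ K\le\lambda P_++\Gamma}}\big[\lambda R+\Tr(\Gamma X)\big]
=\max_{\substack{0\le Y\le X\\ \Tr Y\le R}}\Tr(KY).
\end{align*}
This proves \eqref{eq:main}. The converse also applies to the Schmidt rank, whose logarithm is at least $H(T)$.

\subsection{Free Covertness Level}
Write $C=\Ccov(\cN,\infty)$. Taking $\delta_n=n^{\nu-1}$ in \eqref{eq:main} shows that $\Ccov^*(\cN)\ge(2-\nu)C$ for every $0<\nu<1$.

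Conversely, consider codes as in Definition~\ref{def:free}. If $D_n=0$, then \eqref{eq:single} and non-redundancy give $\bar\rho=P_0$. Bob then learns nothing and $\varepsilon_n\ge\frac12$. Thus, $D_n>0$ for large $n$, and we may apply \eqref{eq:unlimited} with $\delta_n=D_n$. Set $a_n=\sqrt{nD_n}$. Since $M\ge2$,
\begin{align*}
\log2\le\log M\le(C+o(1))\,a_n\big(2\log n+2\log\tfrac1{a_n}\big).
\end{align*}
The right-hand side tends to zero along any subsequence with $a_n\le(\log n)^{-2}$. Hence, $a_n>(\log n)^{-2}$ for large $n$, and so $\log M\le(2C+o(1))\,a_n\log n$. This proves \eqref{eq:free} and completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\section{Energy Constraint Interpretation}
\label{sec:energy}
Take $P_+$ as the Hamiltonian and ignore Willie. The entanglement-assisted capacity at mean energy $s$ is the maximum of $I(\rho,\cB)$ subject to $\Tr(P_+\rho)\le s$ \cite{Holevo}. By Lemma~\ref{lem:expansion}, it equals
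\begin{align*}
\|J+K\|\;s\ls+O(s)
\end{align*}
for every finite-dimensional channel. This extends the low-energy calculation in \cite{ZBP}. It also shows that the assisted capacity per unit energy, studied in \cite{DPW}, is finite exactly when $J=K=0$.

Informally, an excitation that occurs once in about $1/s$ uses has a position worth $\ls$ nats. For an excitation $\ket u$, the number $\bra uJ\ket u$ is the probability that Bob's output leaves its idle support, in which case he can read the position directly. The number $\bra uK\ket u$ is the probability that the environment stays within its idle support. The environment then has no conclusive record of the position, and entanglement in the position remains useful to Bob.

For the depolarizing channel, only the second mechanism is present. By \eqref{eq:depolR}, each ebit buys $2(1-q)^2/(2-q)$ covert bits until Willie's constraint becomes active. For a qubit erasure channel with erasure probability $q<1$, we have $J=K=(1-q)\kb11$. If $\cN$ is non-redundant, unlimited entanglement therefore doubles its capacity relative to $R=0$.

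\section{Summary and Discussion}
\label{sec:summary}
For non-redundant finite-dimensional channels with a pure innocent input, we have found the optimal trade-off between covert throughput and shared entanglement. Bob's channel enters only through $J$ and $K$, and Willie's only through $\bar\eta$. Our codes use no separate key. A free classical key would not raise the capacity, since the converse is unchanged when the key is included in $U$.

Several cases are not covered. For redundant channels, we have treated only unlimited entanglement. If, in addition, Bob's channel is constant on a two-dimensional subspace containing $\ket0$, then we have only the limit in Theorem~\ref{thm:general}(a). Our converse assumes a vanishing error probability, and our codes choose the shared pure state instead of starting from maximally entangled pairs. Fixed error probabilities, trace-distance covertness, and the corresponding trade-off for bosonic channels remain to be studied.

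\section*{Appendix Organization}
Appendix~\ref{app:expansion} proves the entropy expansion, Appendix~\ref{app:compare} the three comparison lemmas, and Appendix~\ref{app:divergence} the bound for entangled inputs. Appendix~\ref{app:code} constructs the random code, and Appendix~\ref{app:general} proves Theorem~\ref{thm:general}.

\appendices

\section{Entropy Expansion}
\label{app:expansion}
\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
Both $\Tr\tau$ and $\Tr(P_+\phi)$ are $O(s)$. Hence, $\rho-\phi=O(s)$ and $\phi-P_0=O(\sqrt s)$. Let $r$ be the rank of $\cC(P_0)$. The $r$ largest eigenvalues of $\cC(\rho)$ and of $\cC(\phi)$ are bounded away from zero, and by Weyl's inequality they differ by $O(s)$. Their contributions to the two entropies thus differ by $O(s)$.

For a Hermitian matrix, let $f$ be the sum of all its eigenvalues except the $r$ largest. By Ky Fan's principle, $f(\cC(\rho))\le\Tr(J_\cC\rho)=O(s)$, and likewise for $\phi$. An eigenvalue $0\le x\le cs$ satisfies $-x\log x=x\ls+O(s)$. Consequently,
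\begin{align*}
H(\cC(\rho))-H(\cC(\phi))=\big[f(\cC(\rho))-f(\cC(\phi))\big]\ls+O(s).
\end{align*}
Because of the spectral gap, $f$ is smooth near $\cC(P_0)$, and its gradient at that point is $\one-\Pi_C$. On the segment from $\cC(\phi)$ to $\cC(\rho)$, the gradient is therefore $\one-\Pi_C+O(\sqrt s)$. The bracket equals
\begin{align*}
\Tr[J_\cC(\rho-\phi)]+O(s^{3/2})=\Tr(J_\cC\tau)+O(s^{3/2}),
\end{align*}
which proves \eqref{eq:Hexp}. To obtain \eqref{eq:Iexp}, apply \eqref{eq:Hexp} to the identity channel, to $\cC$, and to $\cC^c$. The corresponding matrices are $P_+$, $J_\cC$, and $P_+-K_\cC$, and $I(\phi,\cC)=0$.
\end{proof}

\section{Comparison of Channels}
\label{app:compare}
\subsection{Proof of Lemma~\ref{lem:gap}}
Dilate $\cG$ as $A\to GE$ and the degrading channel as $G\to CF$. The difference in the lemma is $I(Q;F^n|C^n)\ge0$. Enlarging $Q$ to a system that purifies $A^n$ can only increase it. Hence,
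\begin{align*}
I(Q;F^n|C^n)\le H(F^n|C^n)+H(F^n|E^n)\le n\,[H(F|C)+H(F|E)]_{\bar\rho},
\end{align*}
where the second step uses subadditivity and concavity of conditional entropy. For one channel use with a purifying reference, the first step is an equality. The last bracket is therefore $I(\bar\rho,\cG)-I(\bar\rho,\cC)$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:padding}}
(a) Let $V$ dilate $\cG$ with environment $E$, and let $G_0$ be the support of $\cG(P_0)$. Take a maximally entangled vector $\ket\Phi_{F'F}$ of sufficiently large dimension. Define an isometry from $G$ to $G_0F'F$ that sends $\ket x\in G_0$ to $\ket x\ket\Phi$, and sends $G_0^\perp$ into $G_0\otimes\Phi^\perp$. Let $\cC$ apply $\cG$, then this isometry, and then discard $F$.

The dilation of $\cC$ maps $\ket0$ to $V\ket0\otimes\ket\Phi$. The marginal on $C=G_0F'$ is invertible, so $\cC$ is regular. The marginal on $EF$ has support projector $\Pi_E\otimes\one_F$. The new isometry does not act on $E$, so \eqref{eq:JK} gives $K_\cC=K_\cG$.

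(b) Restrict the output $C$ of the regular channel to its idle support. Apply the same construction to the environment, mapping $E$ into $E_0FF'$, where $E_0$ is the idle support of $E$. Let $Z=CF'$, with environment $E_0F$. Both idle marginals are invertible, and discarding $F'$ recovers the original channel.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:compare}}
For $0\le\Omega\le P_+$, put $L_0=\sqrt{P_0+\Omega}$ and $L_1=\sqrt{P_+-\Omega}$, and define the channel
\begin{align*}
\mathcal L_\Omega(\rho)=L_0\rho L_0\oplus L_1\rho L_1 .
\end{align*}
By \eqref{eq:K}, $K_{\mathcal L_\Omega}=\Omega$. Lemma~\ref{lem:padding}(a) then provides a regular channel $\mathcal R_\Omega$ with $K_{\mathcal R_\Omega}=\Omega$.

\emph{Step 1: Equal matrices.} We claim that if $\cC$ and $\cC'$ are regular and $K_\cC=K_{\cC'}=\Omega$, then
\begin{align}
|I(Q;C)-I(Q;C')|=o\big(s\ls\big),
\label{eq:equal}
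\end{align}
with the uniformity stated in the lemma.

Restrict the output so that $\cC(P_0)$ is invertible, and let $V$ dilate $\cC$. Tracing out $E$ removes the cross terms between $\Pi_E$ and $\one-\Pi_E$. By polar decomposition, $\Pi_EV=S_0L_0$ and $(\one-\Pi_E)V=S_1L_1$ for some isometries $S_0,S_1$ from $A$ to $CE$. Thus, $\cC=\mathcal M\circ\mathcal L_\Omega$, where $\mathcal M$ measures the block index $i$, applies $S_i$, and discards $E$.

Let $\pi$ be maximally mixed on the $2d$-dimensional output of $\mathcal L_\Omega$. For $0<t<1$, define channels by their action on states:
\begin{align*}
\cG_t(\rho)=(1-t)\mathcal L_\Omega(\rho)+t\pi,\qquad
\cC_t(\rho)=\mathcal M(\cG_t(\rho))=(1-t)\cC(\rho)+t\mathcal M(\pi).
\end{align*}
Both have invertible idle outputs, and $\cC_t$ is degraded from each of $\cC$ and $\cG_t$. Since $\cC(P_0)$ is invertible, \eqref{eq:K} shows that $K_{\cC_t}\to\Omega$ as $t\to0$. Since $\cG_t(\kb u0)=(1-t)L_0\kb u0\oplus0$ for $u\in\cH_+$, it also shows that
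\begin{align*}
K_{\cG_t}=\frac{(1-t)^2}{1-t+t/(2d)}\,\Omega\ \longrightarrow\ \Omega .
\end{align*}
Apply Lemma~\ref{lem:gap} with $n=1$, followed by \eqref{eq:Iexp}, to the pairs $(\cC,\cC_t)$ and $(\cG_t,\cC_t)$. We obtain
\begin{align*}
|I(Q;C)-I(Q;G_t)|\le\big(\|\Omega-K_{\cC_t}\|+\|K_{\cG_t}-K_{\cC_t}\|\big)\,bs\ls+O(s).
\end{align*}
The remainder depends on $t$, but not on $Q$ or $\rho_{QA}$. The analogous bound holds for $\cC'$ with the \emph{same} channel $\cG_t$. Add the two bounds, divide by $s\ls$, let $s\to0$, and then let $t\to0$. This proves \eqref{eq:equal}.

\emph{Step 2: Flagged mixtures.} Let $\Gamma'=\lambda P_++\Gamma-K_\cC\ge0$, and fix $a>\max\{\lambda,\|\Gamma\|,\|\Gamma'\|\}$. Consider the regular channels
\begin{align*}
\frac{\cC\oplus a\mathcal R_{\Gamma'/a}\oplus a\Tr}{1+2a}
\qquad\text{and}\qquad
\frac{\lambda\cZ\oplus a\mathcal R_{\Gamma/a}\oplus(1+a-\lambda)\Tr}{1+2a}\,,
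\end{align*}
where $\Tr$ is the channel that discards its input. Under such direct sums, the matrix in \eqref{eq:K} and the mutual information with $Q$ are both weighted averages. The two channels therefore share the matrix $(\lambda P_++\Gamma)/(1+2a)$. Apply \eqref{eq:equal}, and drop the nonnegative contribution of $\mathcal R_{\Gamma'/a}$. Bounding the contribution of $\mathcal R_{\Gamma/a}$ by its value for a purifying reference, we find
\begin{align*}
I(Q;C)\le\lambda I(Q;Z)+aI(\rho_A,\mathcal R_{\Gamma/a})+o\big(s\ls\big).
\end{align*}
By \eqref{eq:Iexp}, the middle term is at most $\Tr(\Gamma\rho_A)\ls+O(s)$.\hfill$\square$

\section{Relative Entropy for Entangled Inputs}
\label{app:divergence}
The following argument is a matrix version of the usual inductive proof of Bonami's fourth-moment inequality \cite[Ch.~9]{ODonnell}.

\begin{proof}[Proof of Lemma~\ref{lem:divergence}]
By convexity, it suffices to treat pure inputs. Extend $\ket0$ to an orthonormal basis, and write $\cC(\kb ij)=V_iV_j^\dagger$. Put $G_i=\zeta^{-1/4}V_i$. For a vector $\xi=\sum_{x^n}\xi_{x^n}\ket{x^n}$, not necessarily normalized, let $G(\xi)=\sum_{x^n}\xi_{x^n}G_{x_1}\otimes\cdots\otimes G_{x_n}$. We claim that there is a constant $\Lambda\ge1$, depending only on $\cC$, such that the Schatten $4$-norm satisfies
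\begin{align}
\|G(\xi)\|_4^2\le\bra\xi\Lambda^{\mathsf N}\ket\xi .
\label{eq:bonami}
\end{align}
The case $n=0$ is trivial. For the inductive step, write $\xi=\sum_i\ket i\otimes\xi_i$. Then
\begin{align*}
\|G(\xi)\|_4^4=\sum_{i,j,k,l}\Tr\big[G_iG_j^\dagger G_kG_l^\dagger\big]\,\Tr\big[G(\xi_i)G(\xi_j)^\dagger G(\xi_k)G(\xi_l)^\dagger\big].
\end{align*}
We have $G_0G_0^\dagger=\zeta^{1/2}$ and $\Tr[G_iG_j^\dagger\zeta^{1/2}]=\Tr\cC(\kb ij)=\delta_{ij}$. The first trace is thus $1$ if all four indices are zero, and $0$ if exactly one is nonzero. Let $a=\|G(\xi_0)\|_4$ and $b^2=\sum_{i\ne0}\|G(\xi_i)\|_4^2$. H\"older's inequality gives
\begin{align*}
\|G(\xi)\|_4^4\le a^4+c\,(a^2b^2+ab^3+b^4)\le(a^2+\Lambda b^2)^2,\qquad\Lambda=1+c,
\end{align*}
where $c$ depends only on the matrices $G_i$. The induction hypothesis now yields \eqref{eq:bonami}.

Relative entropy is at most the sandwiched R\'enyi divergence of order two \cite{MDSFT}, that is, $D(\rho\|\sigma)\le\log\Tr[(\sigma^{-1/4}\rho\sigma^{-1/4})^2]$. Hence, for a unit vector $\xi$,
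\begin{align}
D(\cC^{\otimes n}(\kb\xi\xi)\|\zeta^{\otimes n})\le\log\|G(\xi)\|_4^4\le2\log\bra\xi\Lambda^{\mathsf N}\ket\xi .
\label{eq:expmoment}
\end{align}
It remains to replace the exponential moment by the mean $w=\bra\xi\mathsf N\ket\xi$. Fix $n$ and $\gamma>0$. Project $\xi^{\otimes k}$ onto the subspace with at most $k(w+\gamma)$ non-innocent positions, and normalize. By the law of large numbers, the trace distance from $\xi^{\otimes k}$ tends to zero as $k\to\infty$. Applying \eqref{eq:expmoment} to the projected vector and using \eqref{eq:continuity}, we get
\begin{align*}
kD(\cC^{\otimes n}(\kb\xi\xi)\|\zeta^{\otimes n})\le2k(w+\gamma)\log\Lambda+o(k).
\end{align*}
Divide by $k$, let $k\to\infty$, and then let $\gamma\to0$.
\end{proof}

\section{The Random Code}
\label{app:code}
We prove Lemma~\ref{lem:code}.

\subsection{Encoding}
Write $\ket\psi^{\otimes n}=\sum_t\sqrt{r_t}\ket{\Phi_t}$, where $\Phi_t$ is maximally entangled on the subspaces of type $t$. Independently for each message, draw a Bernoulli$(p)$ sequence $x^n$ and a unitary $U=\bigoplus_tU_t$ with independent Haar blocks. Alice applies $U$ to her share and replaces each system with $x_j=1$ by $\rho_1$.

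Since $U$ commutes with $\rho_0^{\otimes n}$, the reduced input is $\bigotimes_j\rho_{x_j}$. Moreover, applying $U$ to $A^n$ has the same effect on $\ket\psi^{\otimes n}$ as applying its transpose $\tilde U$ to $A'^n$. Bob thus holds $\tilde U\beta_{x^n}\tilde U^\dagger$, where $\beta_{x^n}$ is the state $\beta^{\otimes n}$ conditioned on $S^n=x^n$.

Let $\pi_t$ be maximally mixed on the subspace of type $t$. The average of $U\psi^{\otimes n}U^\dagger$ is $\sum_tr_t\pi_t\otimes\pi_t$, and
\begin{align*}
\Pi\Big(\sum_tr_t\pi_t\otimes\pi_t\Big)\Pi\le\frac1{g_n}\sum_{t,t'}r_tr_{t'}\,\pi_t\otimes\pi_{t'}=\frac1{g_n}(\psi_{A'}\otimes\rho_0)^{\otimes n}.
\end{align*}
Apply the random replacement and $\cB$ to each input system. Bob's state $\bar\beta$, averaged over $(x^n,U)$, then satisfies
\begin{align}
\Pi\bar\beta\Pi\le g_n^{-1}(\beta_{A'}\otimes\beta_B)^{\otimes n}.
\label{eq:dominate}
\end{align}

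\subsection{Decoding}
We use two known inequalities. First, for positive operators $\rho,\sigma$ and $0\le\theta\le1$, the projector $\Upsilon=\{\rho\ge\sigma\}$ satisfies $\Tr[\rho(\one-\Upsilon)]+\Tr[\sigma\Upsilon]\le\Tr[\rho^{1-\theta}\sigma^\theta]$ \cite{Audenaert}. Second, the square-root measurement $\{\Lambda_m\}$ built from tests $0\le\Upsilon_m\le\one$ satisfies $\one-\Lambda_m\le2(\one-\Upsilon_m)+4\sum_{m'\ne m}\Upsilon_{m'}$ \cite{HN}.

Take $\Upsilon=\{\beta^{\otimes n}\ge(M/g_n)\beta'^{\otimes n}\}$. It is block diagonal in $x^n$, with blocks $\Upsilon_{x^n}$. Assign the test $\tilde U\Pi\Upsilon_{x^n}\Pi\tilde U^\dagger$ to the codeword $(x^n,U)$, and let Bob perform the square-root measurement.

By \eqref{eq:types} and the gentle measurement lemma, the test of the transmitted codeword fails with average probability at most $\Tr[\beta^{\otimes n}(\one-\Upsilon)]+2n^{-3}$. The unitary $\tilde U$ commutes with $\Pi$ and with $\beta_{A'}^{\otimes n}$. Thus, by \eqref{eq:dominate}, the test of any other codeword accepts with average probability at most $g_n^{-1}\Tr[\beta'^{\otimes n}\Upsilon]$. The two inequalities give
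\begin{align}
\mathbb E\,\varepsilon_n\le4n^{-3}+4(M/g_n)^\theta\big(\Tr[\beta^{1-\theta}\beta'^{\,\theta}]\big)^n .
\label{eq:renyi}
\end{align}

\subsection{Moments}
Write $\beta=\sum_ia_i\kb{e_i}{e_i}$ and $\beta'=\sum_jb_j\kb{f_j}{f_j}$. Consider the Nussbaum--Szko{\l}a distributions $P(i,j)=a_i|\langle e_i|f_j\rangle|^2$ and $P'(i,j)=b_j|\langle e_i|f_j\rangle|^2$. On the support of $P$, the variable $z=\log(a_i/b_j)$ is finite. It satisfies $\mathbb E_Pe^{-\theta z}=\Tr[\beta^{1-\theta}\beta'^{\,\theta}]$. Since $S$ and $A'$ are independent, it also satisfies $\mathbb E_Pz=D(\beta\|\beta')=I(SA';B)_\beta$.

Let $z_+=\max\{z,0\}$. For $0<\theta\le\frac12$,
\begin{align*}
e^{-\theta z}-1+\theta z\le\tfrac12\theta^2z^2\max\{1,e^{-z/2}\}\le\tfrac12\theta^2(2+z_+)^2(1-e^{-z/2})^2 .
\end{align*}
The second step uses $1-e^{-x}\ge x/(1+x)$ and $(e^x-1)^2\ge x^2e^x$ for $x\ge0$. Taking expectations and substituting into \eqref{eq:renyi} proves \eqref{eq:error}, with
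\begin{align*}
\mathsf V=\tfrac12\sum_{P(i,j)>0}(2+z_+)^2\big(\sqrt P-\sqrt{P'}\big)^2 .
\end{align*}

We have $z_+\le\log(1/b_j)$, and $(\sqrt P-\sqrt{P'})^2\le P$ whenever $z\ge0$. Hence, $\mathsf V\le8+\Tr[\beta(\log\beta')^2]$. As $\beta'$ is the product of the marginals of $\beta$, the trace is at most $3\sum_{Y\in\{S,A',B\}}\Tr[\beta_Y\log^2\beta_Y]$, which is bounded in terms of the dimensions.

We also have $z_+\le\log(1/\mu)$ and $\frac12\sum(\sqrt P-\sqrt{P'})^2\le1-\Tr[\sqrt\beta\sqrt{\beta'}]$. The quantity $\Tr[\sqrt\rho\sqrt\sigma]$ does not decrease under channels. We may therefore bound it before $\cB$ is applied, keeping only the block $S=0$. With $\bar\rho=(1-p)\rho_0+p\rho_1\ge(1-p)\rho_0$, this gives
\begin{align*}
\Tr[\sqrt\beta\sqrt{\beta'}]\ge(1-p)\bra\psi\sqrt{\psi_{A'}}\otimes\sqrt{\bar\rho}\,\ket\psi\ge(1-p)^{3/2}\Tr\rho_0^2 .
\end{align*}
This proves \eqref{eq:variance}.\hfill$\square$

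\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}
(a) Neither \eqref{eq:single} nor the first inequality in \eqref{eq:unlimited} uses non-redundancy. Together they give $(1-\varepsilon_n)\log M\le nF(\delta/n)+\log2$.

For achievability, let $\rho_0$ attain $F(\delta/n)$. Apply Lemma~\ref{lem:code} with $p=0$, $\theta=n^{-1/2}$, and $M=\lfloor\exp(nF(\delta/n)-\sqrt{n\log n})\rfloor$, using a single message if this number is zero. Willie's state is exactly $\cW(\rho_0)^{\otimes n}$, so $D_n\le\delta$. Since $\mathsf V$ is bounded, the exponent in \eqref{eq:error} is at most $-\sqrt{\log n}+O(1)$, and the error tends to zero.

The capacity is therefore $\liminf_nnF(\delta/n)/\ell_n$. This is the stated limit inferior along $t=\delta/n$. As $F$ is nondecreasing and consecutive values of $t$ have ratio tending to one, it equals the limit inferior over all $t\to0$.

(b) By redundancy, $\cW(\Delta(X,v))=0$ for some $v$ and some nonzero $X\ge0$. Rescale so that $X\ge\kb ee$ for a unit vector $e\in\cH_+$. By assumption, some unit vector $u$ in the span of $\ket0$ and $\ket e$ has $\cB(\kb uu)\ne\cB(P_0)$. Write $\kb uu=P_0+\Delta(X_u,v_u)$, and note that $X_u\le\kb ee\le X$. By \eqref{eq:curve}, the state
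\begin{align*}
\rho=s\kb uu+(1-s)\,\rho_s(X-X_u,v-v_u)
\end{align*}
equals $P_0+s\Delta(X,v)+O(s^2)$. Thus, $D(\cW(\rho)\|\omega_0)=O(s^4)$.

On the other hand, $I(\rho,\cB)$ is at least the Holevo information of this two-state ensemble. That is at least $sD(\cB(\kb uu)\|\cB(\rho))$, which exceeds $cs$ for small $s$ by Pinsker's inequality. Hence, $F(t)\ge ct^{1/4}$ for small $t$, and the limit in (a) is infinite.\hfill$\square$

\end{document}
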